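# Share with Your Children: A Short Proof for Continual Counting with Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersson, Pagh, Steiner and Torkamani (FORC 2025) showed that, for each odd $k\ge3$, the prefix sums of a stream of $T$ bits can be released under $\varepsilon$-differential privacy with mean squared error $\frac{k(1-1/k^2)}{2\varepsilon^2\log(k)^3}\log(T)^3$ up to lower-order terms, in linear time and logarithmic space. Their proof follows the digits of the time step in a number system with negative digits.

We give a shorter, self-contained proof that needs no number system and no averaging over time. Noise is passed down a $k$-ary tree by a known consistency rule, which is a single recursive procedure. One convexity inequality then gives the same constant as a bound on the error at *every* time step.

**Keywords:** differential privacy, continual observation, prefix sums, trees

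## 1 Introduction

A private counter must publish a running total without revealing much about any single contribution. In *continual counting* [4, 7], bits $\mathbf x_1,\dots,\mathbf x_T$ arrive in order, and an estimate of $\mathbf x_1+\dots+\mathbf x_t$ is due as soon as $\mathbf x_t$ is seen. The whole sequence of estimates has to be $\varepsilon$-differentially private ($\varepsilon$-DP).

The binary tree mechanism has mean squared error $O(\log(T)^3/\varepsilon^2)$, and for constant $\varepsilon$ this order is now known to be optimal [8]. What distinguishes good mechanisms is therefore their leading constant, their efficiency, and how easy they are to understand.

### 1.1 Our contributions

We give a new proof of the main theorem of Andersson, Pagh, Steiner and Torkamani [2, Theorem 1]. Logarithms without a subscript are in base 2.

**Theorem 1.** *Fix an odd integer $k\ge3$. For every $T\ge2$ and $\varepsilon>0$, continual counting on $T$ bits has an $\varepsilon$-DP algorithm that uses $O(T)$ total time and $O(\log T)$ space, and whose mean squared error is at most*

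$$\frac{k(1-1/k^2)}{2\varepsilon^2\log(k)^3}\,\log(T)^3+O\!\left(\frac{\log(T)^2}{\varepsilon^2}\right).$$

*The same bound holds for the expected squared error of each individual output.*

The last sentence goes beyond the statement in [2]. For the mechanism used there, the worst time step has about twice the mean error. The proof, in Sections 3 and 4, relies on no outside result.

### 1.2 Overview of technical ideas

Take an interval made of $k$ blocks, with a noisy count for each block and estimates of the prefix sums at both ends. To estimate the prefix sum after $q$ blocks, one can add $q$ counts to the left end or subtract $k-q$ counts from the right end.

The mechanism of [2] takes the shorter route, at a cost of $\min(q,k-q)$ noise terms. This cost has *mean* $(k^2-1)/(4k)$ over $q=0,\dots,k-1$, which is where the constant in Theorem 1 comes from. The analysis must therefore follow the route taken at each level. It does so with signed digits, which it averages over $T=(k^h-1)/2$ time steps. Privacy is proved by showing equivalence with a second algorithm. Efficiency is proved by showing that each noise term is in use for one interval of time.

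We take both routes, with weights $1-q/k$ and $q/k$. The cost becomes $q(k-q)/k$, whose *maximum* is the same number $(k^2-1)/(4k)$. We can therefore run an induction on the worst-case variance, and never need to know where a time step lies in the tree. The weighting amounts to sharing a parent's noise among its children, so the mechanism is a depth-first traversal and its time and space bounds are immediate.

### 1.3 Related work

**Continual counting.** Tree mechanisms for this problem are due to Dwork, Naor, Pitassi and Rothblum [7] and Chan, Shi and Song [4]. Qardaji, Yang and Li [12] studied the effect of larger arity on range queries. Honaker [10] combined different estimates of one count by inverse-variance weighting. The constant of Theorem 1 is about $0.1236$ at $k=19$.

Arkhipov and Kalinin [3] have since obtained the smaller constants $0.0710$ for the mean and $0.0778$ for the worst time step. They recursively lift numerically optimized $1024\times1024$ factorizations, and their implementation takes $O(T\log T)$ time. They also analyze a refinement of [2], found in code by Imola et al., that averages several decompositions of a prefix and has constant $0.1171$ in both measures. Averaging as a way to bring the worst time step down to the mean thus has a precedent. Our aim is a simple proof, and we do not improve the constants $0.0710$ and $0.0778$.

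**Consistent trees.** The sharing rule we use is not new. It is the top-down pass of Hay, Rastogi, Miklau and Suciu [9], applied to raw noisy counts as in the Census TopDown algorithm [1]. Up to the scale of the noise, it is also the nominal wavelet mechanism of Xiao, Wang and Gehrke [13]. Gaussian versions are studied by Dharangutte, Gao, Gong and Wang [6], for binary trees and including continual counting, and by Lebeda, Pagh and Sejer [11], for subtree counts in general trees.

A cost of about $k/4$ per level for consistent trees appears, under local privacy, in Cormode, Kulkarni and Srivastava [5]. Our privacy proof shifts the noise directly, as in [7]. Our error recursion follows the pattern of Lévy's construction of Brownian motion: interpolate, then add an independent bridge. What we contribute is the observation that these ingredients give all of Theorem 1, with its exact constant, by the short argument below.

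## 2 Preliminaries

Streams $\mathbf x,\mathbf x'\in\{0,1\}^T$ are *neighbors* if they differ in one position. A mechanism $\mathcal M:\{0,1\}^T\to\mathbb R^T$ is $\varepsilon$-DP if $\Pr[\mathcal M(\mathbf x)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in S]$ for all neighbors and all measurable $S$. Its *error at time $t$* is $\mathcal M(\mathbf x)_t-\sum_{s\le t}\mathbf x_s$. Its *mean squared error* is the expected square of this quantity, averaged over $t=1,\dots,T$.

The distribution $\mathsf{Lap}(\lambda)$ has density proportional to $e^{-|z|/\lambda}$, mean $0$ and variance $2\lambda^2$. As in [2], $k$ is a constant, a number takes unit space, and an arithmetic operation or a Laplace sample takes constant time.

## 3 Mechanism

Let $h=\lceil\log_kT\rceil$ and $\lambda=(h+1)/\varepsilon$. Take the complete $k$-ary tree of height $h$, with leaves numbered $1,\dots,k^h$ from left to right. Every vertex $v$ draws an independent $\mathbf z_v\sim\mathsf{Lap}(\lambda)$ and receives a *share* $\mathbf a_v$. The root's share is $\mathbf z_{\mathrm{root}}$, and a child $v$ of $u$ receives

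$$\mathbf a_v=\mathbf z_v+\frac1k\Big(\mathbf a_u-\sum_{w\text{ child of }u}\mathbf z_w\Big).\tag{1}$$

In particular, **the shares of the children of $u$ sum to $\mathbf a_u$**. The output at time $t$ is

$$\mathcal M(\mathbf x;\mathbf z)_t=\sum_{s=1}^t(\mathbf x_s+\mathbf a_s).$$

The shares do not depend on the data, so this can be computed online by visiting the tree depth first.

**Algorithm 1** ($k$-ary tree mechanism with shared noise)

```
count ← 0
draw z ~ Lap(λ) and call Share(0, z), halting after T outputs

Share(j, a):
    if j = h:
        read the next bit x;  count ← count + x + a;  output count
    else:
        draw z_1, ..., z_k ~ Lap(λ);  c ← (a − z_1 − ... − z_k)/k
        for i = 1, ..., k:  Share(j + 1, z_i + c)
```

## 4 Proving Theorem 1

### 4.1 Privacy

**Lemma 2.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Let $\mathbf x'$ be $\mathbf x$ with bit $s$ raised from $0$ to $1$. Let $\mathbf p$ be the indicator vector of the $h+1$ vertices on the path from the root to leaf $s$.

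Replacing $\mathbf z$ by $\mathbf z+\mathbf p$ raises every share $\mathbf a_v$ by $\mathbf p_v$. This is clear at the root. If it holds at $u$, then both terms in the parentheses of (1) rise by $\mathbf p_u$, so it holds at the children of $u$.

The only leaf on the path is $s$, and hence $\mathcal M(\mathbf x';\mathbf z)=\mathcal M(\mathbf x;\mathbf z+\mathbf p)$. The densities of $\mathbf z$ and $\mathbf z+\mathbf p$ are everywhere within a factor $e^{\|\mathbf p\|_1/\lambda}=e^\varepsilon$ of each other. The same is then true of the probabilities they give to any set of outputs. ∎

### 4.2 Utility

**Lemma 3.** *At every time step, the error of Algorithm 1 has mean zero and variance at most $2\lambda^2\big(1+h\,\frac{k^2-1}{4k}\big)$.*

*Proof.* Shares are linear in $\mathbf z$, so they have mean zero. List the shares at depth $j$ from left to right, and let $V_j$ be the largest variance of a prefix sum of this list. Then $V_0=2\lambda^2$, and every error is a prefix sum at depth $h$. It suffices to show that $V_{j+1}\le V_j+2\lambda^2\frac{k^2-1}{4k}$.

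Let $N_0=0,N_1,\dots,N_{k^j}$ be the prefix sums at depth $j$. A prefix at depth $j+1$ consists of all children of the first $m$ vertices, whose shares sum to $N_m$, followed by $q\le k$ children of the next vertex. That vertex has share $N_{m+1}-N_m$. Write $z_1,\dots,z_k$ for its children's draws, and put $\theta=q/k$. By (1), the prefix sum equals

$$\Big[(1-\theta)N_m+\theta N_{m+1}\Big]+\Big[(1-\theta)\sum_{i\le q}z_i-\theta\sum_{i>q}z_i\Big].$$

The first bracket has variance at most $V_j$, by convexity of the square. The second is independent of the first and has variance

$$2\lambda^2\big(q(1-\theta)^2+(k-q)\theta^2\big)=2\lambda^2\,\frac{q(k-q)}k\le2\lambda^2\,\frac{k^2-1}{4k},$$

because $4q(k-q)=k^2-(k-2q)^2$ and $k$ is odd. ∎

### 4.3 Space and time complexity

**Lemma 4.** *Algorithm 1 uses $O(k\log_kT)$ space and $O(kT)$ time.*

*Proof.* The recursion has at most $h+1$ open calls, each holding $O(k)$ numbers. It spends constant time per vertex, and the tree has fewer than $2k^h<2kT$ vertices. ∎

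Substituting $\lambda=(h+1)/\varepsilon$ and $h=\log(T)/\log(k)+O(1)$, the bound of Lemma 3 becomes

$$\frac{k^2-1}{2k\varepsilon^2}\,h^3+O\!\left(\frac{h^2}{\varepsilon^2}\right)=\frac{k(1-1/k^2)}{2\varepsilon^2\log(k)^3}\,\log(T)^3+O\!\left(\frac{\log(T)^2}{\varepsilon^2}\right).$$

It holds at each time step, and so also for the mean. Together with Lemmas 2 and 4, this proves Theorem 1. ∎

## 5 Discussion

The parity of $k$ enters only in the last inequality of Lemma 3. For even $k$, the same proof works with $k/4$ in place of $(k^2-1)/(4k)$.

Bounding the mean by the worst case keeps the proof short, but understates the accuracy of the mechanism. Appendix A, which is not needed for Theorem 1, shows that its mean squared error has leading constant below $0.0781$ for $k=17$. It would be interesting to know whether an equally simple mechanism can reach the constant $0.0710$ of [3].

## A The exact leading constant of the mean error

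**Proposition 5.** *The mean squared error of Algorithm 1 is $\frac{k-1}{3\varepsilon^2\log(k)^3}\log(T)^3+O(\log(T)^2/\varepsilon^2)$.*

*Proof.* Fix $t$, and let $f_v$ be the fraction of the leaves below $v$ that are numbered at most $t$. A parent's fraction is the average of its children's, so (1) gives

$$\sum_{v\text{ child of }u}f_v\mathbf a_v=f_u\mathbf a_u+\sum_{v\text{ child of }u}(f_v-f_u)\mathbf z_v .$$

Summing over all inner vertices $u$ telescopes. The error at time $t$ is therefore $f_{\mathrm{root}}\mathbf z_{\mathrm{root}}+\sum_{v\ne\mathrm{root}}(f_v-f_{\mathrm{parent}(v)})\mathbf z_v$, and its variance is $2\lambda^2$ times the sum of the squared coefficients.

Consider the level whose vertices have $n$ leaves each, where $n\in\{1,k,\dots,k^{h-1}\}$. Write $t\bmod kn=(q+r)n$, with $q$ an integer and $0\le r<1$. At most one group of siblings has nonzero coefficients, and its fractions are $q$ ones, then $r$, then zeros. The level thus contributes

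$$g_n(t)=q+r^2-\frac{(q+r)^2}k\in[0,k].$$

This function has period $kn$. Apply $\frac1m\sum_{i=0}^{m-1}(i/m)^2=\frac13-\frac1{2m}+\frac1{6m^2}$ with $m=n$ and with $m=kn$. It shows that the average of $g_n$ over a period is $\frac{k-1}6+\frac{k-1}{6kn^2}$.

The average over $t=1,\dots,T$ differs from this by at most $k^2n/T$, since the final incomplete period has fewer than $kn$ terms. Summed over all levels, both $1/n^2$ and $n/T$ are $O(1)$, and the root contributes at most $1$. The mean squared error is therefore $2\lambda^2\big(h(k-1)/6+O(1)\big)$, which is the claimed expression. ∎
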